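\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mods}[1]{\llbracket #1\rrbracket}
\newcommand{\es}[1]{\| #1\|}
\newcommand{\Bel}{\operatorname{Bel}}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\Cn}{\operatorname{Cn}}
\newcommand{\cond}[2]{[\,#1\,|\,#2\,]}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Cv}[1]{\textup{(C#1$^{\vee}$)}}
\newcommand{\Cc}[1]{\textup{(C#1$_{\mathrm{cond}}$)}}
\newcommand{\Cvc}[1]{\textup{(C#1$^{\vee}_{\mathrm{cond}}$)}}
\newcommand{\pst}[1]{\item[\normalfont #1]}

\title{Iterated Belief Contraction in Logics with\\ Conjunction and Disjunction}
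\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sauerwald, Kern-Isberner and Beierle characterised the standard semantic conditions for iterated contraction by four postulates on conditional beliefs. Their theorem assumes a finite propositional signature and all seven AGM postulates, and its postulates rely on negation. In this article, we extend it to every logic with conjunction and disjunction, without assuming negation, finiteness or compactness. Four basic postulates, with disjunctive elimination in place of recovery, and three iteration postulates suffice. In general the representing preorders must depend on the sequence of earlier contractions. If classical negation is present, one preorder per epistemic state is enough, and the original theorem follows. We also prove that neither connective can be dropped in general. In particular, for a propositional fragment over at least six atoms that is given by closure under Boolean functions, the same semantic conditions can be characterised by postulates of bounded iteration depth if and only if the fragment is closed under disjunction. This excludes the Horn, Krom and affine fragments.
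\end{abstract}

\section{Introduction}
\label{sec:introduction}

The theory of Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{AGM} describes a single change of belief, and its operators correspond to plausibility orderings of worlds \cite{Grove,KM}. An agent who changes her beliefs repeatedly has to change this ordering as well. For revision, Darwiche and Pearl \cite{DP} gave four conditions on the new ordering and showed that they amount to the preservation of certain conditional beliefs.

The analogous conditions for contraction, called (CR8) to (CR11) below, are due to Chopra, Ghose, Meyer and Wong \cite{Chopra}, who axiomatised them with the help of a revision operator. Konieczny and Pino P\'erez \cite{KPP} found postulates that mention only contraction. Sauerwald, Kern-Isberner and Beierle \cite{SKB} then proved an extended representation theorem, which adds two shorter groups of postulates, one of them phrased with Bochman's contraction conditionals \cite{Bochman}. One of their reasons for seeking short postulates was the transfer to other formalisms. Their theorem, however, is confined to propositional logic, as is the related work on further iteration principles \cite{SKB22}, on the Harper identity \cite{BC} and on parallel contraction \cite{CB}.

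For a single change, much more general results are available. Revision has been characterised in Horn logic \cite{DPe} and in general logics \cite{DPW,FRS}, and contraction in Horn logic \cite{ZP}, in fragments of first-order logic \cite{ZWWD} and in non-compact Boolean logics \cite{RNW}. Falakh, Rudolph and Sauerwald \cite{FRS21} name the extension of the Darwiche--Pearl approach to general logics as a goal. We are not aware of an axiomatisation of (CR8) to (CR11) for logics without classical negation.

In this article, we give one for all logics with conjunction and disjunction. The main obstacle is that, without negation, a contraction cannot be aimed at the models of a previously contracted formula. The order of these models may therefore leave no trace in the beliefs, although the semantic conditions demand that it be kept. We overcome this by showing that \emph{every} preorder that represents a state can be continued to one that represents the next state. Without disjunction, an order that has become invisible can reappear arbitrarily late, and we turn this into an impossibility result. Earlier limits on characterising belief change \cite{TY,YT} concern finite sets of postulates for a single revision. Our result concerns the depth of iteration, holds over a fixed signature, and covers infinite sets of postulates.

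Our contributions are the following:
\begin{itemize}
\item A representation theorem with three iteration postulates for all logics with conjunction and disjunction, in which preorders are attached to sequences of contractions (Theorem~\ref{thm:main}). Extensionality and the supplementary AGM postulates are derived.
\item For all Boolean logics, a version with one faithful preorder per state and a single iteration postulate. It contains the theorem of \cite{SKB} (Theorem~\ref{thm:boolean}).
\item For propositional fragments over at least six atoms given by closure under Boolean functions, a dichotomy: either postulates of depth two suffice, or no bounded depth does (Theorem~\ref{thm:dichotomy}).
\end{itemize}

Section~\ref{sec:background} fixes notation and recalls the theorem of \cite{SKB}. Section~\ref{sec:contractionals} adapts its basic notions to logics without negation. Section~\ref{sec:postulates} presents the postulates and proves the representation theorems. Section~\ref{sec:limits} establishes their limits, and Section~\ref{sec:conclusion} closes with open questions.

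\section{Formal Background}
\label{sec:background}

\subsection{Logics and Total Preorders}

A \emph{logic} consists of a non-empty set $\LL$ of formulas, a non-empty set $\Omega$ of worlds, and a satisfaction relation $\models$ between them. We write $\mods{\alpha}$ and $\mods{X}$ for the models of a formula and of a set of formulas, $\Th(W)$ for the formulas true throughout $W\subseteq\Omega$, and $\Cn(X)=\Th(\mods{X})$. Entailment $\models$ and equivalence $\equiv$ are defined through models, and $\alpha$ is \emph{valid} if $\mods{\alpha}=\Omega$. The \emph{countermodel set} of $\alpha$ is
\[ N_\alpha=\Omega\setminus\mods{\alpha}, \]
and $\DD$ denotes the family of non-empty countermodel sets. Worlds that satisfy all formulas have no effect on $\Cn$. We always discard them, so that $\DD$ covers $\Omega$.

A logic is \emph{distributive} if for all $\alpha,\beta$ it has formulas $\alpha\land\beta$ and $\alpha\lor\beta$ with the model sets $\mods{\alpha}\cap\mods{\beta}$ and $\mods{\alpha}\cup\mods{\beta}$. This is what we mean by a logic with conjunction and disjunction. Its countermodel sets are closed under binary unions and intersections. A distributive logic is \emph{Boolean} if for each $\alpha$ it also has a formula $\neg\alpha$ with $\mods{\neg\alpha}=N_\alpha$. Propositional logic over any signature, first-order logic and linear temporal logic are Boolean. Further distributive logics are intuitionistic logic, Kleene's three-valued logic, the logic of paradox, and \emph{positive logic}, whose formulas are built from atoms by $\land$ and $\lor$ alone.

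Two sets \emph{meet} if they intersect, and otherwise they \emph{miss} each other. For a total preorder $\leq$, we write $<$ and $\simeq$ for its strict and symmetric parts, call the classes of $\simeq$ \emph{layers}, and let $\min(W,\leq)=\{\omega\in W\mid \omega\leq\omega'\text{ for all }\omega'\in W\}$.

\subsection{Epistemic States and Contraction}

Let $\mathcal{E}$ be any set of \emph{epistemic states}, each of which has a belief set $\Bel(\Psi)=\Cn(\Bel(\Psi))$. We put $\es{\Psi}=\mods{\Bel(\Psi)}$, abbreviate $\alpha\in\Bel(\Psi)$ by $\Psi\models\alpha$, and call $\Psi$ \emph{consistent} if $\es{\Psi}\neq\emptyset$. An \emph{operator} is a function $\div:\mathcal{E}\times\LL\to\mathcal{E}$. It extends from left to right to finite sequences $\sigma\in\LL^*$, and $\varepsilon$ is the empty sequence. The AGM contraction postulates for epistemic states \cite{Chopra} are:
\begin{description}
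\pst{(C1)} $\Bel(\Psi\div\alpha)\subseteq\Bel(\Psi)$
\pst{(C2)} if $\Psi\not\models\alpha$, then $\Bel(\Psi)\subseteq\Bel(\Psi\div\alpha)$
\pst{(C3)} if $\alpha$ is not valid, then $\Psi\div\alpha\not\models\alpha$
\pst{(C4)} $\Bel(\Psi)\subseteq\Cn(\Bel(\Psi\div\alpha)\cup\{\alpha\})$
\pst{(C5)} if $\alpha\equiv\beta$, then $\Bel(\Psi\div\alpha)=\Bel(\Psi\div\beta)$
\pst{(C6)} $\Bel(\Psi\div\alpha)\cap\Bel(\Psi\div\beta)\subseteq\Bel(\Psi\div(\alpha\land\beta))$
\pst{(C7)} if $\Psi\div(\alpha\land\beta)\not\models\beta$, then $\Bel(\Psi\div(\alpha\land\beta))\subseteq\Bel(\Psi\div\beta)$
\end{description}
An assignment $\Psi\mapsto{\leq_\Psi}$ of total preorders on $\Omega$ is \emph{faithful} if $\min(\Omega,\leq_\Psi)=\es{\Psi}$ for all consistent $\Psi$. It is linked to a contraction operator by the equation
\begin{equation}\label{eq:classical}
\es{\Psi\div\alpha}=\es{\Psi}\cup\min(N_\alpha,\leq_\Psi).
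\end{equation}

\subsection{Iterated Contraction}

We state the semantic conditions of \cite{Chopra} as a relation between two preorders.

\begin{definition}[$\alpha$-Successor]
A total preorder $\leq'$ on $\Omega$ is an \emph{$\alpha$-successor} of a total preorder $\leq$ if:
\begin{description}
\pst{(CR8)} $\leq$ and $\leq'$ agree on $\mods{\alpha}$
\pst{(CR9)} $\leq$ and $\leq'$ agree on $N_\alpha$
\pst{(CR10)} if $\omega_1\in N_\alpha$, $\omega_2\in\mods{\alpha}$ and $\omega_1<\omega_2$, then $\omega_1<'\omega_2$
\pst{(CR11)} if $\omega_1\in N_\alpha$, $\omega_2\in\mods{\alpha}$ and $\omega_1\leq\omega_2$, then $\omega_1\leq'\omega_2$
\end{description}
\end{definition}

Following \cite{SKB}, a state accepts the \emph{contractional} $\cond{\gamma}{\beta}$, written $\Psi\models\cond{\gamma}{\beta}$, if $\Psi\div\beta\models\gamma$. Sets of formulas are \emph{$\alpha$-equivalent}, written $X=_\alpha Y$, if $\mods{X}\cap\mods{\alpha}=\mods{Y}\cap\mods{\alpha}$. The postulates of \cite{SKB} are:
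\begin{description}
\pst{(C8)} if $\neg\alpha\models\beta$, then $\Bel(\Psi\div\alpha\div\beta)=_\alpha\Bel(\Psi\div\beta)$
\pst{(C9)} if $\alpha\models\beta$, then $\Bel(\Psi\div\alpha\div\beta)=_{\neg\beta}\Bel(\Psi\div\beta)$
\pst{(C10)} if $\neg\alpha\models\gamma$, then $\Psi\div\beta\models\gamma\Rightarrow\Psi\div\alpha\div\beta\models\gamma$
\pst{(C11)} if $\alpha\models\gamma$, then $\Psi\div\alpha\div\beta\models\gamma\Rightarrow\Psi\div\beta\models\gamma$
\end{description}
The conditional variants \Cc{8} and \Cc{9} have the same side conditions. They require that $\Psi$ and $\Psi\div\alpha$ accept the same contractionals of the form $\cond{\neg\alpha\lor\gamma}{\beta}$ and $\cond{\beta\lor\gamma}{\beta}$, respectively. The variants \Cc{10} and \Cc{11} are (C10) and (C11) written with contractionals.

Let $I_\Psi(\beta,\gamma)$ stand for $\Bel(\Psi\div\beta)\subseteq\Bel(\Psi\div(\beta\lor\gamma))$. We use the postulates of Konieczny and Pino P\'erez \cite{KPP} in the following form.\footnote{The preprint of \cite{SKB} displays (IC11) with the converse implication. This is evidently a misprint: for $\beta=\bot$ and $\gamma=\alpha$ it would give $\Bel(\Psi)\subseteq\Bel(\Psi\div\alpha)$ for every consistent $\Psi$.}
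\begin{description}
\pst{(IC8)} if $\neg\alpha\models\beta$, then $I_\Psi(\beta,\gamma)\Leftrightarrow I_{\Psi\div\alpha}(\beta,\gamma)$
\pst{(IC9)} if $\alpha\models\beta$, then $I_\Psi(\beta,\gamma)\Leftrightarrow I_{\Psi\div\alpha}(\beta,\gamma)$
\pst{(IC10)} if $\neg\alpha\models\gamma$, then $I_{\Psi\div\alpha}(\beta,\gamma)\Rightarrow I_\Psi(\beta,\gamma)$
\pst{(IC11)} if $\alpha\models\gamma$, then $I_\Psi(\beta,\gamma)\Rightarrow I_{\Psi\div\alpha}(\beta,\gamma)$
\end{description}
The result that we strengthen is the following. Our proofs do not depend on it.

\begin{proposition}[Extended Representation Theorem \cite{SKB}]\label{prop:source}
In propositional logic over a finite signature, let $\div$ satisfy \textup{(C1)} to \textup{(C7)}. Then the following are equivalent: \textup{(C8)} to \textup{(C11)}; \Cc{8} to \Cc{11}; \textup{(IC8)} to \textup{(IC11)}; and the existence of a faithful assignment with \eqref{eq:classical} in which $\leq_{\Psi\div\alpha}$ is always an $\alpha$-successor of $\leq_\Psi$.
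\end{proposition}

\section{Contractionals without Negation}
\label{sec:contractionals}

We first explain what contraction by a preorder means when negation is missing, and then relate it to contractionals.

\subsection{Basic Contraction and Representability}

The recovery postulate (C4) can be unsatisfiable in a distributive logic.

\begin{example}\label{ex:recovery}
In positive logic over $\{a,b\}$, every formula entails $a\lor b$. So (C3) forces $\Bel(\Psi\div(a\lor b))=\emptyset$. If $\Psi\models a$, then (C4) fails, since $a\notin\Cn(\{a\lor b\})$.
\end{example}

We replace it by \emph{disjunctive elimination}, introduced by Ferm\'e, Krevneris and Reis \cite{FKR}:
\begin{description}
\pst{\Cv{4}} if $\Psi\models\gamma$ and $\Psi\div\alpha\models\alpha\lor\gamma$, then $\Psi\div\alpha\models\gamma$
\end{description}
An operator on a distributive logic is a \emph{basic contraction} if it satisfies (C1) to (C3) and \Cv{4}. In a Boolean logic, (C4) and \Cv{4} are equivalent. Indeed, (C4) says that $\Psi\models\gamma$ implies $\Psi\div\alpha\models\neg\alpha\lor\gamma$. This yields \Cv{4} by resolution, and it follows from \Cv{4} applied to $\neg\alpha\lor\gamma$.

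The right side of \eqref{eq:classical} need not be the model set of a theory. As in model-based Horn contraction \cite{ZP}, we therefore take the theory of the selected worlds. The next definition applies to every logic.

\begin{definition}[Representability]\label{def:rep}
Given an operator $\div$, a total preorder $\leq$ on $\Omega$ \emph{represents} a state $\Psi$ if:
\begin{description}
\pst{(R1)} $\min(D,\leq)\neq\emptyset$ for all $D\in\DD$
\pst{(R2)} if $\Psi$ is consistent, then $\Bel(\Psi)=\Th(\min(\Omega,\leq))$
\pst{(R3)} $\Bel(\Psi\div\beta)=\Bel(\Psi)\cap\Th(\min(N_\beta,\leq))$ for all $\beta$
\end{description}
The operator is \emph{representable} if for every $\Psi$ there is a family $(\leq_\sigma)_{\sigma\in\LL^*}$ such that, for all $\sigma$ and $\alpha$, the preorder $\leq_\sigma$ represents $\Psi\div\sigma$ and $\leq_{\sigma\alpha}$ is an $\alpha$-successor of $\leq_\sigma$.
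\end{definition}

Thus (CR8) to (CR11) are required for all worlds and along all sequences, but two sequences that lead to the same state may carry different preorders. Example~\ref{ex:history} shows that this freedom is needed, and Theorem~\ref{thm:boolean} removes it for Boolean logics.

\subsection{Contractionals and Relative Equivalence}

The relation $X=_{\neg\beta}Y$ makes sense in every logic if we read it as $\mods{X}\cap N_\beta=\mods{Y}\cap N_\beta$. With this reading, (C9) needs no negation. The connection with contractionals found in \cite{SKB} persists.

\begin{proposition}\label{prop:equiv}
In a distributive logic, deductively closed sets $X$ and $Y$ satisfy $X=_{\neg\beta}Y$ if and only if they contain the same formulas of the form $\beta\lor\gamma$.
\end{proposition}
\begin{proof}
We have $\beta\lor\gamma\in X$ if and only if $\mods{X}\cap N_\beta\subseteq\mods{\gamma}$, which gives the ``only if'' direction. Conversely, let $\omega\in\mods{X}\cap N_\beta$ and $\gamma\in Y$. Then $\beta\lor\gamma$ lies in $Y$ and hence in $X$, so $\omega\models\gamma$. Thus $\omega\in\mods{Y}$, and the other inclusion is symmetric.
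\end{proof}

\begin{proposition}\label{prop:onestep}
In a distributive logic, let $\leq$ represent $\Psi$. Then for all $\beta,\gamma$,
\begin{equation}\label{eq:accept}
\Psi\div\beta\models\beta\lor\gamma\quad\Leftrightarrow\quad\min(N_\beta,\leq)\text{ misses }N_\gamma .
\end{equation}
Moreover, \textup{(C1)} to \textup{(C3)}, \Cv{4} and \textup{(C5)} to \textup{(C7)} hold at $\Psi$.
\end{proposition}
\begin{proof}
If $\Psi\not\models\beta$, then $\Psi$ is consistent and $\min(\Omega,\leq)$ meets $N_\beta$ by (R2). In this case
\begin{equation}\label{eq:vacuous}
\min(N_\beta,\leq)=\min(\Omega,\leq)\cap N_\beta .
\end{equation}
By (R3), the left side of \eqref{eq:accept} is the conjunction of the right side and $\Psi\models\beta\lor\gamma$. The latter is trivial if $\Psi\models\beta$, and otherwise it follows from the right side by \eqref{eq:vacuous} and (R2). This proves \eqref{eq:accept}.

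The postulates (C1), \Cv{4} and (C5) are immediate from (R3). For (C2) we use \eqref{eq:vacuous} in addition, and for (C3) we use (R1). Postulate (C6) holds because a minimal world of $N_\alpha\cup N_\beta$ is minimal in $N_\alpha$ or in $N_\beta$. By \eqref{eq:accept}, the premise of (C7) says that $\min(N_\alpha\cup N_\beta,\leq)$ meets $N_\beta$. This set then includes $\min(N_\beta,\leq)$, and (R3) gives the conclusion.
\end{proof}

\section{Postulates for Iterated Contraction}
\label{sec:postulates}

Throughout this section the logic is distributive. We introduce the postulates and prove them sound. Then we extract a preorder from each state, and show that every representing preorder has a suitable successor.

\begin{figure}[t]
\centering
\begin{tabular}{ll}
\toprule
\multicolumn{2}{c}{Postulates on belief sets}\\
\midrule
\Cv{8} & if $\Psi\div\alpha\div\beta\models\alpha\lor\beta$, then $\Bel(\Psi\div\alpha\div\beta)=_{\neg\beta}\Bel(\Psi\div\beta)$\\
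(C9) & if $\alpha\models\beta$, then $\Bel(\Psi\div\alpha\div\beta)=_{\neg\beta}\Bel(\Psi\div\beta)$\\
\Cv{10} & if $\Psi\div\alpha\div\beta\models\alpha\lor\gamma$, then $\Psi\div\beta\models\gamma\Rightarrow\Psi\div\alpha\div\beta\models\gamma$\\
\midrule
\multicolumn{2}{c}{Postulates on contractionals}\\
\midrule
\Cvc{8} & if $\Psi\div\alpha\models\cond{\alpha\lor\beta}{\beta}$, then $\Psi\div\alpha\models\cond{\beta\lor\gamma}{\beta}\Leftrightarrow\Psi\models\cond{\beta\lor\gamma}{\beta}$\\
\Cc{9} & if $\alpha\models\beta$, then $\Psi\div\alpha\models\cond{\beta\lor\gamma}{\beta}\Leftrightarrow\Psi\models\cond{\beta\lor\gamma}{\beta}$\\
\Cvc{10} & if $\Psi\div\alpha\models\cond{\alpha\lor\gamma}{\beta}$, then $\Psi\models\cond{\gamma}{\beta}\Rightarrow\Psi\div\alpha\models\cond{\gamma}{\beta}$\\
\bottomrule
\end{tabular}
\caption{The three iteration postulates for distributive logics and their conditional forms.}
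\label{fig:postulates}
\end{figure}

\subsection{Syntactic Postulates without Negation}

The side conditions of (C8) and (C10) say that $\alpha\lor\beta$ and $\alpha\lor\gamma$ are valid. Without negation there may be too few valid disjunctions for this to be of use. We only ask that the disjunction be believed after both contractions:
\begin{description}
\pst{\Cv{8}} if $\Psi\div\alpha\div\beta\models\alpha\lor\beta$, then $\Bel(\Psi\div\alpha\div\beta)=_{\neg\beta}\Bel(\Psi\div\beta)$\\
\emph{Explanation:} If the agent gives up $\alpha$ and then $\beta$, and still believes their disjunction, then the first step has no influence on which consequences of $\beta$ she keeps.
\pst{\Cv{10}} if $\Psi\div\alpha\div\beta\models\alpha\lor\gamma$, then $\Psi\div\beta\models\gamma\Rightarrow\Psi\div\alpha\div\beta\models\gamma$\\
\emph{Explanation:} If a belief $\gamma$ is lost only because $\alpha$ was contracted beforehand, then $\alpha\lor\gamma$ is lost with it.
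\end{description}
The side condition of \Cv{8} also occurs in the factoring principle of Nayak, Goebel and Orgun \cite{NGO}, whose conclusion needs negation; see also \cite{BC}. Figure~\ref{fig:postulates} lists the two postulates together with (C9). By Proposition~\ref{prop:equiv}, each postulate in the figure is equivalent to its conditional form.

\begin{proposition}\label{prop:sound}
Let $\leq$ represent $\Psi$ and let $\leq'$ represent $\Psi\div\alpha$. For a formula $\beta$, put $\mu=\min(N_\beta,\leq)$ and $\mu'=\min(N_\beta,\leq')$, and consider the conditions:
\begin{description}
\pst{(M8)} if $\mu'\subseteq\mods{\alpha}$, then $\mu=\mu'$
\pst{(M9)} if $N_\beta\subseteq N_\alpha$, then $\mu=\mu'$
\pst{(M10)} $\mu'\cap\mods{\alpha}\subseteq\mu$
\pst{(M11)} $\mu\cap N_\alpha\subseteq\mu'$
\end{description}
They imply \Cv{8}, \textup{(C9)}, \Cv{10} and \textup{(C11)}, respectively, for these $\Psi,\alpha,\beta$. If $\leq'$ is an $\alpha$-successor of $\leq$, then all four conditions hold.
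\end{proposition}
\begin{proof}
\textbf{Part I:} By \eqref{eq:accept} and Proposition~\ref{prop:equiv}, the equality $\mu=\mu'$ gives the common conclusion of \Cv{8} and (C9). By \eqref{eq:accept}, the side condition of \Cv{8} means $\mu'\subseteq\mods{\alpha}$. This settles the first two implications.

Assume (M10), and let $\Psi\div\beta\models\gamma$ and $\Psi\div\alpha\div\beta\models\alpha\lor\gamma$. By (C1) we have $\Psi\models\gamma$ and $\Psi\div\alpha\models\alpha\lor\gamma$, so $\Psi\div\alpha\models\gamma$ by \Cv{4}. The worlds in $\mu'\cap N_\alpha$ satisfy $\gamma$ because they satisfy $\alpha\lor\gamma$, and those in $\mu'\cap\mods{\alpha}$ do so because they lie in $\mu$. Now (R3) gives $\Psi\div\alpha\div\beta\models\gamma$.

Assume (M11), and let $\alpha\models\gamma$ and $\Psi\div\alpha\div\beta\models\gamma$. Then $\Psi\models\gamma$ by (C1), and $\mu\subseteq\mods{\alpha}\cup\mu'\subseteq\mods{\gamma}$. Hence $\Psi\div\beta\models\gamma$.

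\textbf{Part II:} Let $\leq'$ be an $\alpha$-successor of $\leq$. Condition (M9) follows from (CR9), and (M11) from (CR9) and (CR11). If a model of $\alpha$ lies strictly above some world under $\leq$, then it does so under $\leq'$ by (CR8) and (CR10). This gives (M10). If $\mu'\subseteq\mods{\alpha}$, then $\mu\subseteq\mods{\alpha}$ by (M11). By (R1), the sets $\mu$ and $\mu'$ are then the minima of $N_\beta\cap\mods{\alpha}$ under $\leq$ and $\leq'$, and these coincide by (CR8).
\end{proof}

\subsection{From (C9) to Total Preorders}
\label{sec:choice}

In this subsection and the next, $\div$ is a basic contraction that satisfies (C9). We do not assume (C5) to (C7). The first step is that (C9) already yields Arrow's choice axiom \cite{Arrow}. A close tie between the first Darwiche--Pearl postulate and the supplementary postulates is familiar from revision, cf.\ \cite{FL}. The passage from choices to orderings then follows standard lines \cite{Hansson,GM,Rott}.

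\begin{proposition}\label{prop:choice}
For every $\Psi$, the equation $c_\Psi(N_\beta)=\es{\Psi\div\beta}\cap N_\beta$ defines a function on $\DD$ with non-empty values. For $D,E\in\DD$ it satisfies
\begin{equation}\label{eq:arrow}
\text{if $E\subseteq D$ and $c_\Psi(D)$ meets $E$, then $c_\Psi(E)=c_\Psi(D)\cap E$.}
\end{equation}
\end{proposition}
\begin{proof}
If $\beta$ is not valid, then $\es{\Psi\div\beta}$ meets $N_\beta$ by (C3). Suppose that $N_\gamma\subseteq N_\beta$ and that $\es{\Psi\div\beta}$ meets $N_\gamma$. Then $\Psi\div\beta\not\models\gamma$, so $\es{\Psi\div\beta\div\gamma}=\es{\Psi\div\beta}$ by (C1) and (C2). As $\beta\models\gamma$, postulate (C9) gives $\es{\Psi\div\beta}\cap N_\gamma=\es{\Psi\div\gamma}\cap N_\gamma$. For $N_\gamma=N_\beta$ this shows that $c_\Psi$ is well defined, and in general it is \eqref{eq:arrow}.
\end{proof}

Fix $\Psi$ and write $c=c_\Psi$. For $\beta$ not valid, the definition of $c$ gives
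\begin{equation}\label{eq:caccept}
\Psi\div\beta\models\beta\lor\gamma\quad\Leftrightarrow\quad c(N_\beta)\text{ misses }N_\gamma .
\end{equation}
The \emph{entrenchment} of $\Psi$ is the relation on $\DD$ defined by
\[ D\preceq E\quad\Leftrightarrow\quad c(D\cup E)\text{ meets }D . \]
It is total, and its strict part $D\prec E$ holds exactly if $c(D\cup E)$ misses $E$. Two further properties are immediate for $D\in\DD$:
\begin{description}
\pst{(E1)} if $E\in\DD$ and $E\subseteq D$, then $D\preceq E$
\pst{(E2)} $c(D)$ meets a countermodel set $E$ if and only if $D\cap E\neq\emptyset$ and $D\cap E\preceq D$
\end{description}
For a total preorder $\leq$ with (R1), let $m(D)$ be an arbitrarily chosen element of $\min(D,\leq)$.

\begin{proposition}\label{prop:match}
The entrenchment is transitive. A total preorder $\leq$ represents $\Psi$ if and only if it satisfies \textup{(R1)} and
\begin{equation}\label{eq:match}
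D\preceq E\ \Leftrightarrow\ m(D)\leq m(E)\qquad\text{for all }D,E\in\DD .
\end{equation}
\end{proposition}
\begin{proof}
Let $D\preceq E\preceq F$ and $U=D\cup E\cup F$. If $c(U)$ meets $E\cup F$, then it includes $c(E\cup F)$ by \eqref{eq:arrow} and thus meets $E$. So in any case $c(U)$ meets $D\cup E$. It therefore includes $c(D\cup E)$ and meets $D$. By \eqref{eq:arrow}, $c(D\cup F)$ meets $D$, that is, $D\preceq F$.

\textbf{Part I:} Let $\leq$ represent $\Psi$. By \eqref{eq:accept} and \eqref{eq:caccept}, $c(D\cup E)$ meets $D$ if and only if $\min(D\cup E,\leq)$ does. The latter means $m(D)\leq m(E)$.

\textbf{Part II:} Assume (R1) and \eqref{eq:match}. By (E2), the sets $c(D)$ and $\min(D,\leq)$ meet the same countermodel sets. So \eqref{eq:caccept} yields \eqref{eq:accept}, which is trivial for valid $\beta$. By (C1) and \Cv{4}, we have $\Psi\div\beta\models\gamma$ if and only if $\Psi\models\gamma$ and $\Psi\div\beta\models\beta\lor\gamma$. Together with \eqref{eq:accept}, this is (R3).

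For (R2), let $\Psi$ be consistent and choose $D\in\DD$ that meets $\es{\Psi}$. For every $E\in\DD$, postulates (C1) and (C2) give $c(D\cup E)=(D\cup E)\cap\es{\Psi}$. Hence $D\preceq E$ always holds, and $E\preceq D$ holds exactly if $E$ meets $\es{\Psi}$. Since $\DD$ covers $\Omega$, the first fact shows $m(D)\in\min(\Omega,\leq)$. The second then shows that $\min(\Omega,\leq)$ and $\es{\Psi}$ meet the same countermodel sets, so they have the same theory.
\end{proof}

We define the \emph{canonical preorder} of $\Psi$ as follows, with $D$ and $E$ ranging over $\DD$:
\begin{equation}\label{eq:canonical}
\omega_1\leq_\Psi\omega_2\quad\Leftrightarrow\quad\text{for every $D\ni\omega_1$ there is an $E\ni\omega_2$ with $D\preceq E$.}
\end{equation}

\begin{proposition}\label{prop:canonical}
The relation $\leq_\Psi$ is a total preorder that represents $\Psi$, and $\min(D,\leq_\Psi)=c(D)$ for all $D\in\DD$. The assignment $\Psi\mapsto{\leq_\Psi}$ is faithful.
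\end{proposition}
\begin{proof}
Put ${\downarrow}D=\{F\in\DD\mid F\preceq D\}$ and $r(\omega)=\bigcup_{D\ni\omega}{\downarrow}D$. The sets $r(\omega)$ are initial segments of $\preceq$, so they form a chain, and $\omega_1\leq_\Psi\omega_2$ means $r(\omega_1)\subseteq r(\omega_2)$. Hence $\leq_\Psi$ is a total preorder.

Let $\omega\in D=N_\beta$, so that $r(\omega)\supseteq{\downarrow}D$. We claim that equality holds exactly if $\omega\in c(D)$. If $\omega\in c(D)$ and $E\ni\omega$, then $E\preceq D\cap E\preceq D$ by (E1) and (E2), which gives equality. If $\omega\notin c(D)$, then $\omega\in N_\gamma$ for some $\gamma\in\Bel(\Psi\div\beta)$. As $c(D)$ misses $N_\gamma$, we obtain $D\prec D\cap N_\gamma$ from (E2), and the inclusion is strict. The claim yields $\min(D,\leq_\Psi)=c(D)$, (R1) and \eqref{eq:match}. So $\leq_\Psi$ represents $\Psi$.

If $\Psi$ is consistent, then $\min(\Omega,\leq_\Psi)\subseteq\es{\Psi}$ by (R2). Conversely, let $\omega\in\es{\Psi}$ and choose $\beta$ false in $\omega$. Then $\omega\in c(N_\beta)$ by (C1), and $\omega\in\min(\Omega,\leq_\Psi)$ by \eqref{eq:vacuous}.
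\end{proof}

\subsection{Construction of Successors}
\label{sec:successors}

Fix $\Psi$ and $\alpha$, and put $N=N_\alpha$ and $A=\mods{\alpha}$. Let $c$ and $\preceq$ belong to $\Psi$, and let $c'$ and $\preceq'$ belong to $\Psi\div\alpha$. We call $D\in\DD$ \emph{exposed} if $c'(D)\subseteq A$. Exposed sets take over the role of the countermodel sets inside $A$, of which there may be none. Consider the following conditions for $D,G\in\DD$:
\begin{description}
\pst{(S8)} if $D$ is exposed, then $c'(D)=c(D)$
\pst{(S9)} if $D\subseteq N$, then $c'(D)=c(D)$
\pst{(S10)} if $G\subseteq D$, $c(D)$ misses $G$ and $c'(D)$ misses $G\cap N$, then $c'(D)$ misses $G$
\end{description}
By \eqref{eq:caccept}, they follow from \Cv{8}, (C9) and \Cv{10}, respectively. For the last one, take $D=N_\beta$ and $G=N_\gamma$, and note that $\gamma\equiv\beta\lor\gamma$.

\begin{proposition}\label{prop:transfer}
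If \textup{(S8)} to \textup{(S10)} hold, then for all $D,E\in\DD$:
\begin{description}
\pst{(T1)} if $D\subseteq N$, then $D\preceq E\Rightarrow D\preceq'E$ and $D\prec E\Rightarrow D\prec'E$
\pst{(T2)} if $D$ is exposed, then $D\preceq'E\Rightarrow D\preceq E$ and $D\prec'E\Rightarrow D\prec E$
\end{description}
\end{proposition}
\begin{proof}
Put $U=D\cup E$.
\begin{description}
\pst{(T1)} Let $D\subseteq N$ and $D\preceq E$. Then $c(U)$ meets $N$, and by (S8) so does $c'(U)$. From \eqref{eq:arrow} and (S9) we obtain
\[ c(U)\cap N=c(U\cap N)=c'(U\cap N)=c'(U)\cap N . \]
Hence $c'(U)$ meets $D$, so $D\preceq'E$. If $D\prec E$, then $c(U)$ misses $E$, and by the same equation $c'(U)$ misses $E\cap N$. By (S10), $c'(U)$ misses $E$, so $D\prec'E$.
\pst{(T2)} Let $D$ be exposed and $D\preceq'E$. By \eqref{eq:arrow}, $c'(U)\cap D=c'(D)$. So $c'(U)$ meets $D$ and misses $D\cap N$. By (S10), $c(U)$ meets $D$, that is, $D\preceq E$. If $D\prec'E$, then $c'(U)=c'(D)$, so $U$ is exposed. By (S8), $c(U)=c'(U)$ misses $E$, so $D\prec E$.\qedhere
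\end{description}
\end{proof}

The next proposition is the central step. Any successor has to keep the orders inside $N$ and inside $A$, so the task is to interleave them. We move a world of $N$ ahead of a world of $A$ only where the old preorder or the new entrenchment demands it.

\begin{proposition}\label{prop:extension}
If \textup{(T1)} and \textup{(T2)} hold, then every total preorder $\leq$ that represents $\Psi$ has an $\alpha$-successor that represents $\Psi\div\alpha$.
\end{proposition}
\begin{proof}
The worlds $m(D)$ refer to $\leq$, and we use \eqref{eq:match} throughout.

\textbf{Part I:} We define the successor. For $n\in N$ and $a\in A$, a \emph{link} from $n$ to $a$ is a triple $(G,F,b)$ with $G,F\in\DD$, $G\subseteq N$ and $b\in F\cap A$ such that
\[ n\leq m(G),\qquad G\preceq'F,\qquad b\leq a . \]
The link is \emph{strict} if at least one of these three comparisons is strict. Write $n\trianglelefteq a$ if $n\leq a$ or there is a link from $n$ to $a$. Write $n\vartriangleleft a$ if $n<a$ or there is a strict link. For $n_1,n_2\in N$ and $a_1,a_2\in A$, transitivity of $\leq$ gives
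\begin{equation}\label{eq:monotone}
n_1\leq n_2\trianglelefteq a_1\leq a_2\quad\Rightarrow\quad n_1\trianglelefteq a_2,
\end{equation}
and even $n_1\vartriangleleft a_2$ if one of the three premises holds strictly.

Let $\leq'$ agree with $\leq$ on $N$ and on $A$, and for $n\in N$ and $a\in A$ put
\[ n\leq'a\ \Leftrightarrow\ n\trianglelefteq a,\qquad\qquad a\leq'n\ \Leftrightarrow\ \text{not }n\vartriangleleft a . \]
Since $n\vartriangleleft a$ implies $n\trianglelefteq a$, the relation $\leq'$ is total, and $n<'a$ means $n\vartriangleleft a$.

A total relation that is not transitive has a cycle of length three with a strict step. Such a cycle cannot lie within $N$ or within $A$. After rotation it has the form $n\leq'\omega\leq'a\leq'n$ with $n\in N$ and $a\in A$. Whether $\omega$ lies in $N$ or in $A$, \eqref{eq:monotone} gives $n\trianglelefteq a$, so the last step is not strict. If one of the first two steps is strict, then $n\vartriangleleft a$, contrary to $a\leq'n$. Hence $\leq'$ is a total preorder. It satisfies (CR8) to (CR11) by construction.

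\textbf{Part II:} We show that $\leq'$ represents $\Psi\div\alpha$. Define
\[ m'(D)=\begin{cases} m(D)&\text{if $D$ is exposed,}\\ m(D\cap N)&\text{otherwise.}\end{cases} \]
In the second case, (E2) gives $D\cap N\in\DD$ and $D\cap N\preceq'D$. In the first case we have $m(D)\in A$. For otherwise $D\cap N\preceq D$, hence $D\cap N\preceq'D$ by (T1), and $c'(D)$ would meet $N$ by (E2). We claim:
\begin{equation}\label{eq:claim}
\text{if $D\preceq'E$ and $\omega\in E$, then $m'(D)\leq'\omega$, and strictly so if $D\prec'E$.}
\end{equation}

\textbf{Case 1:} $D$ is not exposed and $\omega\in N$. Then $D\cap N\preceq'D\preceq'E\preceq'E\cap N$. By (T1) and totality, $\preceq$ and $\preceq'$ agree on subsets of $N$. So $m(D\cap N)\leq m(E\cap N)\leq\omega$, and the first comparison is strict if $D\prec'E$. As $\leq'$ and $\leq$ agree on $N$, the claim follows.

\textbf{Case 2:} $D$ is not exposed and $\omega\in A$. Then $(D\cap N,E,\omega)$ is a link from $m(D\cap N)$ to $\omega$, and it is strict if $D\prec'E$.

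\textbf{Case 3:} $D$ is exposed and $\omega\in A$. By (T2) we have $m(D)\leq m(E)\leq\omega$, and the first comparison is strict if $D\prec'E$. Both $m(D)$ and $\omega$ lie in $A$, where $\leq'$ and $\leq$ agree.

\textbf{Case 4:} $D$ is exposed and $\omega\in N$. We must exclude $\omega\vartriangleleft m(D)$, and also $\omega\trianglelefteq m(D)$ if $D\prec'E$. As in Case~3, we have $m(D)\leq\omega$, strictly so if $D\prec'E$. So only links remain to be considered. Let $(G,F,b)$ be a link from $\omega$ to $m(D)$.

From $m(E\cap N)\leq\omega\leq m(G)$ and (T1) we get $E\cap N\preceq'G$, strictly so if $\omega<m(G)$. From $m(F)\leq b\leq m(D)$ we get $F\preceq D$, strictly so if $b<m(D)$. By the contrapositives of (T2), also $F\preceq'D$, strictly so if $b<m(D)$. With (E1) we arrive at
\[ E\preceq'E\cap N\preceq'G\preceq'F\preceq'D, \]
where some step is strict if the link is strict. Thus $D\preceq'E$ rules out strict links, and $D\prec'E$ rules out all links. This completes the proof of \eqref{eq:claim}.

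Taking $E=D$ in \eqref{eq:claim} shows $m'(D)\in\min(D,\leq')$. Taking $\omega=m'(E)$ shows, by totality, that $D\preceq'E$ if and only if $m'(D)\leq'm'(E)$. By Proposition~\ref{prop:match}, $\leq'$ represents $\Psi\div\alpha$.
\end{proof}

\subsection{Extended Representation Theorems for Iterated Contraction}

The preceding results combine to give the main theorem.

\begin{theorem}[Representation Theorem for Distributive Logics]\label{thm:main}
For every operator $\div$ on a distributive logic, the following are equivalent:
\begin{enumerate}[(a)]
\item $\div$ is a basic contraction and satisfies \Cv{8}, \textup{(C9)} and \Cv{10}.
\item $\div$ is a basic contraction and satisfies \Cvc{8}, \Cc{9} and \Cvc{10}.
\item Every state is represented by some total preorder, and for all $\Psi$ and $\alpha$, \emph{every} total preorder that represents $\Psi$ has an $\alpha$-successor that represents $\Psi\div\alpha$.
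\item $\div$ is representable.
\item For all $\Psi$ and $\alpha$, \emph{some} total preorder that represents $\Psi$ has an $\alpha$-successor that represents $\Psi\div\alpha$.
\end{enumerate}
Every such operator satisfies \textup{(C5)} to \textup{(C7)} and \textup{(C11)}.
\end{theorem}
\begin{proof}
Statements (a) and (b) are equivalent by Proposition~\ref{prop:equiv}. Propositions~\ref{prop:canonical}, \ref{prop:transfer} and~\ref{prop:extension} lead from (a) to (c). From (c) we get (d) by choosing $\leq_\sigma$ recursively in the length of $\sigma$, and (d) clearly implies (e). By Propositions~\ref{prop:onestep} and~\ref{prop:sound}, (e) implies (a) and the last sentence.
\end{proof}

If all states are consistent, then even \Cv{4} can be omitted from (a). To see this, choose $\beta$ with $\Psi\not\models\beta$. By (C1) and (C2), contraction with $\beta$ changes neither $\Bel(\Psi)$ nor $\Bel(\Psi\div\alpha)$, and \Cv{10} turns into \Cv{4}.

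With negation, the canonical preorders are themselves successors of one another, and the iteration postulates can be merged into one:
\begin{description}
\pst{(C$*$)} if $\Psi\div\beta\models\neg\alpha\lor\beta$ or $\Psi\div\alpha\div\beta\models\alpha\lor\beta$, then $\Bel(\Psi\div\alpha\div\beta)=_{\neg\beta}\Bel(\Psi\div\beta)$
\end{description}

\begin{theorem}[Representation Theorem for Boolean Logics]\label{thm:boolean}
For every operator $\div$ on a Boolean logic that satisfies \textup{(C1)} to \textup{(C4)}, the following are equivalent:
\begin{enumerate}[(a)]
\item $\div$ satisfies \textup{(C8)} to \textup{(C11)}.
\item $\div$ satisfies \Cc{8} to \Cc{11}.
\item $\div$ satisfies \textup{(C5)} to \textup{(C7)} and \textup{(IC8)} to \textup{(IC11)}.
\item There is a faithful assignment with \eqref{eq:classical} in which $\leq_{\Psi\div\alpha}$ is always an $\alpha$-successor of $\leq_\Psi$.
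\item $\div$ satisfies \Cv{8}, \textup{(C9)} and \Cv{10}.
\item $\div$ satisfies \textup{(C$*$)}.
\end{enumerate}
\end{theorem}
\begin{proof}
Statements (a) and (b) are equivalent by Proposition~\ref{prop:equiv}. To handle (c), we note that under (C1) to (C7),
\[ I_\Psi(\beta,\gamma)\quad\Leftrightarrow\quad\text{$\beta\lor\gamma$ is valid or $\Psi\div\beta\not\models\beta\lor\gamma$.} \]
From left to right this is (C3). From right to left it follows from (C1) and (C4) if $\beta\lor\gamma$ is valid, and otherwise from (C5) and (C7), since $\beta\equiv\beta\land(\beta\lor\gamma)$. Hence, under (C1) to (C7) and by Proposition~\ref{prop:equiv}, (IC9) is equivalent to (C9), and (IC8) is equivalent to \Cv{8} restricted to valid $\alpha\lor\beta$. Likewise, (IC10) and (IC11) are the instances of (C10) and (C11) obtained by replacing $\gamma$ by $\beta\lor\gamma$ in the conclusion.

\textbf{Part I:} Each of (a), (c), (e) and (f) implies (C9), so Sections~\ref{sec:choice} and~\ref{sec:successors} apply, and (S9) holds. We show that each of them also implies (S8) and (S10). For (e) this has already been noted. Each of (a), (c) and (f) gives, for all $D=N_\beta\in\DD$:
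\begin{enumerate}[(i)]
\item if $D\subseteq A$, then $c'(D)=c(D)$;
\item if $c(D)\subseteq N$, then $c'(D)\subseteq N$;
\item if $c'(D)\subseteq A$, then $c(D)\subseteq A$.
\end{enumerate}
For (f), this is immediate from \eqref{eq:caccept}. For (a) and (c), item (i) comes from (C8) or (IC8), while (ii) and (iii) are the instances of (C10) and (C11) for $\beta\lor\neg\alpha$ and $\beta\lor\alpha$.

If $c'(D)$ meets $A$, then so does $c(D)$ by (ii). In this case \eqref{eq:arrow} and (i) yield
\[ c'(D)\cap A=c'(D\cap A)=c(D\cap A)=c(D)\cap A . \]
Together with (iii), this gives (S8). It also shows that $c'(D)\cap A\subseteq c(D)$ always holds, which gives (S10).

\textbf{Part II:} We derive (d) from (C9) and (S8) to (S10). The canonical assignment is faithful by Proposition~\ref{prop:canonical}. By (C1) and (C4), $\es{\Psi\div\alpha}=\es{\Psi}\cup(\es{\Psi\div\alpha}\cap N)$, so the same proposition gives \eqref{eq:classical}.

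Every member of $\DD$ inside $A$ is exposed. Therefore (T1) and the contrapositives of (T2) show:
\begin{equation}\label{eq:sides}
\text{if $D\subseteq N$ or $E\subseteq A$, then $D\preceq E\Rightarrow D\preceq'E$ and $D\prec E\Rightarrow D\prec'E$.}
\end{equation}
By \eqref{eq:canonical}, $\omega_1<_\Psi\omega_2$ holds exactly if there is an $E\ni\omega_2$ with $D\prec E$ for all $D\ni\omega_1$. Let $S_i$ be the one of the sets $N$ and $A$ that contains $\omega_i$. Both are countermodel sets, and $D\preceq D\cap S_1$ and $E\preceq E\cap S_2$ by (E1). So in this description and in \eqref{eq:canonical}, we may restrict $D$ to subsets of $S_1$ and $E$ to subsets of $S_2$. The same holds for $\Psi\div\alpha$. If $\omega_1\in N$ or $\omega_2\in A$, then \eqref{eq:sides} shows that $\omega_1\leq_\Psi\omega_2$ and $\omega_1<_\Psi\omega_2$ are each inherited by $\leq_{\Psi\div\alpha}$. By totality, this is (CR8) to (CR11).

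\textbf{Part III:} Assume (d). Faithfulness gives (R2), and \eqref{eq:classical} gives (R3). If $\beta$ is not valid, then by (C3) and \eqref{eq:classical} either $\min(N_\beta,\leq_\Psi)\neq\emptyset$ or $N_\beta$ contains a world of $\es{\Psi}$, which is then minimal. So (R1) holds, and $\leq_\Psi$ represents $\Psi$.

Theorem~\ref{thm:main} now yields (e), (C5) to (C7) and (C11), and (C10) is a special case of \Cv{10}. This gives (c). Let $\mu$ and $\mu'$ be as in Proposition~\ref{prop:sound}. If $\neg\alpha\models\beta$, then $\mu=\mu'$ by (CR8), so by \eqref{eq:classical} the sets $\es{\Psi\div\alpha\div\beta}$ and $\es{\Psi\div\beta}$ differ only inside $N$. This is (C8), and (a) follows. Finally, if $\Psi\div\beta\models\neg\alpha\lor\beta$, then $\mu\subseteq N$. Hence $\mu'\subseteq N$ by (M10), and $\mu=\mu'$ by (CR9). Together with \Cv{8}, this gives (f).
\end{proof}

Proposition~\ref{prop:source} is the case of Theorem~\ref{thm:boolean} in which the logic is propositional, the signature is finite, and (C5) to (C7) are assumed.

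\section{Limits of the Representation Theorem}
\label{sec:limits}

We now show that, in general, Theorem~\ref{thm:main} needs each of its three iteration postulates, the dependence of preorders on sequences, and both connectives.

Our examples share one construction. A \emph{preorder tree} is a family $(\leq_\sigma)_{\sigma\in\LL^*}$ of total preorders, each with finitely many layers, such that
\begin{equation}\label{eq:tree}
\min(\Omega,\leq_{\sigma\alpha})=\min(\Omega,\leq_\sigma)\cup\min(N_\alpha,\leq_\sigma).
\end{equation}
It defines an operator on the states $\LL^*$ by $\sigma\div\alpha=\sigma\alpha$ and $\Bel(\sigma)=\Th(\min(\Omega,\leq_\sigma))$, and $\leq_\sigma$ represents $\sigma$. The edge from $\sigma$ to $\sigma\alpha$ is \emph{regular} if $\leq_{\sigma\alpha}$ is an $\alpha$-successor of $\leq_\sigma$. If all edges are regular, the operator is representable.

\emph{Natural contraction} \cite{NGO} adds $\min(N_\alpha,\leq_\sigma)$ to the lowest layer and changes nothing else. It satisfies \eqref{eq:tree} and produces a regular edge. We specify a tree by listing finitely many nodes, and all other nodes arise from their parents by natural contraction. When we display a preorder, all worlds not mentioned form one further layer at the top.

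\subsection{Independence and the Role of Sequences}

\begin{proposition}\label{prop:independent}
In classical logic and in positive logic over three atoms, none of \Cv{8}, \textup{(C9)} and \Cv{10} follows from the other two, even for basic contractions that satisfy \textup{(C5)} to \textup{(C7)} and \textup{(C11)}.
\end{proposition}
\begin{proof}
Let $z$, $u$ and $v$ be the worlds that falsify exactly the atom $a$, $b$ and $c$, respectively. Each row of the following table specifies a preorder tree, since $z\in N_\alpha$.
\begin{center}
\begin{tabular}{llll}
\toprule
$\alpha$ & $\leq_\varepsilon$ & $\leq_\alpha$ & violated postulate\\
\midrule
$a$ & $z<u\simeq v$ & $z<u<v$ & \Cv{8}\\
$a\land b\land c$ & $z<u<v$ & $z<u\simeq v$ & (C9)\\
$a\land b$ & $z<u<v$ & $z<u\simeq v$ & \Cv{10}\\
\bottomrule
\end{tabular}
\end{center}
By Propositions~\ref{prop:onestep} and~\ref{prop:sound}, only the displayed edge needs checking. On it, $\mu$ and $\mu'$ differ only if one of them is $\{u\}$ and the other is $\{u,v\}$. The countermodels of $\alpha$ among $u,v$ are none in the first row, both in the second, and only $u$ in the third. Hence the rows satisfy all of (M8) to (M11) except (M8), (M9) and (M10), respectively.

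For the violations, take $\beta=b\land c$ and $\gamma=c\equiv\beta\lor\gamma$. The belief $\gamma$ survives contraction with $\beta$ under $z<u<v$, but not under $z<u\simeq v$. It remains to check the side conditions. In the first row $\alpha\lor\beta\in\Th(\{z,u\})$, in the second $\alpha\models\beta$, and in the third $\alpha\lor\gamma\in\Th(\{z,u,v\})$.
\end{proof}

Positive logic has no valid formulas. If we read the side conditions of (C8) and (C10) as the validity of a disjunction, both postulates are therefore vacuous there. The first row then satisfies (C8) to (C11) without being representable, so the postulates of \cite{SKB} could not have been kept unchanged.

\begin{example}\label{ex:history}
In positive logic over $\{a,b\}$, let $u$ satisfy only $a$, let $v$ satisfy only $b$, and let $o$ satisfy no atom. Take the total preorders as states, with natural contraction. All preorders with $o$ in the lowest layer have the empty belief set, and contraction never leads out of them. Merging them into one state $\Phi$ thus gives a representable operator.

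Let $\Psi_1$ be the state $u<v<o$ and $\Psi_2$ the state $v<u<o$. By (R2), every preorder that represents $\Psi_1$ has $u<v$, and every preorder that represents $\Psi_2$ has $v<u$. Contraction with $a\lor b$ takes both states to $\Phi$. No single preorder for $\Phi$ satisfies (CR8) for both steps.
\end{example}

\subsection{Logics without Disjunction or Conjunction}

The \emph{$k$-view} of a state $\Psi$ is the function that maps each sequence $\sigma$ of at most $k$ formulas to $\Bel(\Psi\div\sigma)$.

\begin{definition}[Depth]
For a fixed logic, representability has a \emph{characterisation of depth $k$} if there is a set $V$ of $k$-views such that an operator, on any set of states, is representable exactly if the $k$-views of all its states lie in $V$.
\end{definition}

This covers every set of postulates, finite or infinite, that constrain for each state the beliefs after at most $k$ contractions. By Theorem~\ref{thm:main}, depth two suffices in every distributive logic. To exclude a depth, we use trees with a single irregular edge that no $k$-view detects. Call two total preorders \emph{indistinguishable} if they have the same minimal worlds in $\Omega$ and in every countermodel set.

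\begin{proposition}\label{prop:splice}
Consider a preorder tree in which only the edge from $\varepsilon$ to $\alpha$ is irregular, and in which all nodes $\alpha\sigma$ with $1\leq|\sigma|\leq k$ arise by natural contraction. Suppose that $\leq_\alpha$ is indistinguishable from an $\alpha$-successor $\leq^\circ$ of $\leq_\varepsilon$ with finitely many layers. If the operator of the tree is not representable, then representability has no characterisation of depth $k$.
\end{proposition}
\begin{proof}
It suffices to show that the $k$-view of each state occurs in some representable operator. For a state $\sigma\neq\varepsilon$, restrict the operator to the sequences that begin with $\sigma$. All edges between them are regular.

For $\varepsilon$, form a second tree by putting $\leq^\circ$ at the node $\alpha$ and using natural contraction everywhere below it. All its edges are regular. Natural contraction preserves indistinguishability: the new lowest layers coincide, and the new minimum of a countermodel set is its intersection with that layer if this is non-empty, and its old minimum otherwise. Hence $\varepsilon$ has the same $k$-view in both trees.
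\end{proof}

For a propositional signature $\Sigma$ and a set $B$ of Boolean functions of positive arity, let $\LL_B$ consist of the formulas whose sets of classical models are closed under the coordinatewise application of all functions in $B$. Fragments of this kind were studied for revision by Creignou, Papini, Pichler and Woltran \cite{CPPW}. Up to logical equivalence, conjunction, ternary majority and ternary parity give the Horn, Krom and affine fragments. Every $\LL_B$ is closed under $\land$ and contains $x\leftrightarrow y$ for all atoms $x,y$.

We use one consequence of Post's classification \cite{Post}, see also \cite{Chen}: if a function in $B$ depends on at least two arguments, then compositions of functions in $B$ and projections yield conjunction, disjunction, ternary majority or ternary parity.

\begin{theorem}[Dichotomy for Propositional Fragments]\label{thm:dichotomy}
Let $\Sigma$ contain at least six atoms. For every set $B$ of Boolean functions, the following are equivalent:
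\begin{enumerate}[(a)]
\item Representability in $\LL_B$ has a characterisation of some finite depth.
\item Representability in $\LL_B$ has a characterisation of depth two.
\item $\LL_B$ is closed under disjunction.
\item Every function in $B$ depends on at most one argument.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (d), a union of closed sets is closed, which gives (c). Theorem~\ref{thm:main} leads from (c) to (b), and (b) implies (a). Now let (d) fail, and fix $k$. We show that there is no characterisation of depth $k$.

\textbf{Part I:} We choose worlds and formulas. All model sets of $\LL_B$ are closed under a function $f$ that is ternary conjunction, disjunction, majority or parity. Write worlds as bit strings on atoms $x_0,\dots,x_5$, with all further atoms false. Let
\[ z=011100,\qquad u=000010,\qquad v=000001, \]
\[ (s_1,s_2,s_3)=\begin{cases}(010010,\ 001010,\ 000110)&\text{for conjunction and majority,}\\ (011010,\ 001110,\ 010110)&\text{for parity.}\end{cases} \]
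For disjunction, take the six worlds used for conjunction and complement them on all atoms. In each case $u=f(s_1,s_2,s_3)$. Hence
\begin{equation}\label{eq:hidden}
\text{every countermodel set that contains $u$ contains some $s_i$.}
\end{equation}
We use the following formulas of $\LL_B$, whose truth is unaffected by complementation:
\[ \alpha=\bigwedge_{i=1}^{3}(x_0\leftrightarrow x_i),\qquad \beta_u=(x_0\leftrightarrow x_4),\qquad \beta_v=(x_0\leftrightarrow x_5),\qquad \beta=\beta_u\land\beta_v . \]
Among the six worlds, $\alpha$ holds exactly in $u$ and $v$. Among $z,u,v$, the formula $\beta_u$ fails only in $u$, and $\beta_v$ fails only in $v$.

For each of the six worlds $w$, let $\delta_w$ be the conjunction of all $x_i\leftrightarrow x_j$ with $0\leq i,j\leq5$ that hold in $w$. On $x_0,\dots,x_5$, a model of $\delta_w$ is constant, or agrees with $w$, or agrees with the complement of $w$. The six worlds are distinct and non-constant on these atoms, and they agree on $x_0$. So $w$ is the only one among them that satisfies $\delta_w$.

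\textbf{Part II:} We specify a tree. Put $\rho=\alpha^{k+1}$ and $\tau=\rho\,\delta_{s_1}\delta_{s_2}\delta_{s_3}$, where $\alpha^j$ is the sequence of $j$ copies of $\alpha$.
\begin{center}
\begin{tabular}{ll}
\toprule
node & preorder\\
\midrule
$\varepsilon$ & $z<u<v<s_1<s_2<s_3$\\
$\delta_u$ & $z<v<u<s_1<s_2<s_3$\\
$\alpha^j$ for $1\leq j\leq k+1$ & $z<s_1<s_2<s_3<v<u$\\
$\rho\,\delta_{s_1}$ & $z<s_2<s_3<v<u<s_1$\\
$\rho\,\delta_{s_1}\delta_{s_2}$ & $z<s_3<v<u<s_1<s_2$\\
$\tau$ & $z<v<u<s_1<s_2<s_3$\\
$\tau\,\delta_v$ & $z<u<v<s_1<s_2<s_3$\\
\bottomrule
\end{tabular}
\end{center}
All formulas in the table fail in $z$. So \eqref{eq:tree} holds, and the step from $\alpha^j$ to $\alpha^{j+1}$ is a natural contraction. Each listed edge with a label $\delta_w$ only moves $w$ upwards past countermodels of $\delta_w$, and is therefore regular. The preorder $z<s_1<s_2<s_3<u<v$ is an $\alpha$-successor of $\leq_\varepsilon$, and by \eqref{eq:hidden} it is indistinguishable from $\leq_\alpha$. By Proposition~\ref{prop:splice}, it remains to show that the operator is not representable.

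\textbf{Part III:} Suppose that $(\sqsubseteq_\sigma)_{\sigma}$ is a family as in Definition~\ref{def:rep} for the state $\varepsilon$. Choose $p\in\min(N_\beta,\sqsubseteq_\varepsilon)$. Since $\Bel(\varepsilon\div\beta)=\Th(\{z,u\})$ contains $\beta_v$, condition (R3) shows that $\min(N_\beta,\sqsubseteq_\varepsilon)$ misses $N_{\beta_v}$. So $p$ falsifies $\beta_u$, and $p\sqsubset_\varepsilon\omega$ for all $\omega\in N_{\beta_v}$.

Likewise, $\Bel(\delta_u\div\beta)=\Th(\{z,v\})$ contains $\beta_u$, so some $p'\in N_{\beta_v}$ satisfies $p'\sqsubset_{\delta_u}p$. We also have $p\sqsubset_\varepsilon p'$. By (CR9) and (CR10), such a reversal requires $p\models\delta_u$. As $p$ falsifies $\beta_u$, it agrees on $x_0,\dots,x_5$ with $u$ or with its complement.

The same argument at the nodes $\tau$ and $\tau\,\delta_v$, with $u$ and $v$ exchanged, gives a world $q\in N_{\beta_v}$ such that $q\sqsubset_\tau\omega$ for all $\omega\in N_{\beta_u}$, and $q$ agrees on $x_0,\dots,x_5$ with $v$ or with its complement. Thus $p\sqsubset_\varepsilon q$ and $q\sqsubset_\tau p$. But $p$ and $q$ both satisfy $\alpha$ and both falsify each $\delta_{s_i}$. By (CR8) and (CR9), their order does not change between $\varepsilon$ and $\tau$, a contradiction.
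\end{proof}

The same method shows that disjunction alone is not enough either.

\begin{proposition}\label{prop:clauses}
In the logic of clauses over three atoms, which is closed under disjunction, representability has no characterisation of finite depth.
\end{proposition}
\begin{proof}
Write worlds as bit strings on the atoms $a,b,c$. Let $Z=\mods{c}$, and let $u=000$, $s=100$, $v=110$ and $t=010$. Put $\alpha=\neg a\lor b$ and $\delta=a\lor\neg b$. Then $N_\alpha$ consists of $s$ and a world of $Z$, and $N_\delta$ consists of $t$ and a world of $Z$. Fix $k$, put $\tau=\alpha^{k+1}\delta$, and consider the following tree, where $Z$ is a single layer:
\begin{center}
\begin{tabular}{ll}
\toprule
node & preorder\\
\midrule
$\varepsilon$ & $Z<u<s<v<t$\\
$\alpha^j$ for $1\leq j\leq k+1$ & $Z<s<v<u<t$\\
$\tau$ & $Z<s<v<t<u$\\
\bottomrule
\end{tabular}
\end{center}
Only the first edge is irregular. A clause that fails in $u$ and $v$ fails in $s$. So $\leq_\alpha$ is indistinguishable from the $\alpha$-successor $Z<s<u<v<t$ of $\leq_\varepsilon$, and Proposition~\ref{prop:splice} applies once we show that the operator is not representable.

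Each singleton is a countermodel set, so distinct sets of worlds have distinct theories. By (R3), a representing family $(\sqsubseteq_\sigma)_\sigma$ must therefore agree with the listed preorders on the countermodel sets $\{u,s\}$, $\{s,v\}$, $\{v,t\}$ and $\{t,u\}$. Hence $u\sqsubset_\varepsilon s\sqsubset_\varepsilon v$ and $v\sqsubset_\tau t\sqsubset_\tau u$. Since $u$ and $v$ satisfy both $\alpha$ and $\delta$, this contradicts (CR8).
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have extended the conditional characterisation of iterated contraction from finite propositional logic to all logics with conjunction and disjunction. A basic contraction can be represented by preorders that obey (CR8) to (CR11) along all sequences of contractions exactly if it satisfies \Cv{8}, (C9) and \Cv{10}. The postulates (C5) to (C7) and (C11) then follow. In Boolean logics, one faithful preorder per state and one iteration postulate suffice. For the fragments $\LL_B$ over at least six atoms, closure under disjunction is precisely the condition under which a characterisation of bounded depth exists.

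Theorem~\ref{thm:dichotomy} concerns the class of all representable operators, and it leaves room for characterisations of smaller classes. Its proof uses arbitrary total preorders, and it uses contractions with unbelieved formulas that reorder the worlds, as (CR8) to (CR11) permit. We do not know whether the dichotomy persists for preorders that are compliant with the fragment in the sense of \cite{DPe}, or, over an infinite signature, for operators that leave the state unchanged in such contractions. It would also be of interest to find negation-free forms of the further iteration principles studied in \cite{SKB22}.

\end{document}
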